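# Self-Trapping in Compressible Generalized Hybrid Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chaotic dynamics can sample a distribution without help from randomness. Compressible generalized hybrid Monte Carlo removes the bias of a discretized dynamics by an acceptance test that contains a Jacobian. This article asks how much refreshment the corrected sampler then needs. Phase space is assumed compact, and the momentum is perturbed by an amount $\varepsilon$ at each step. An integrator that is ergodic with respect to the target needs no refreshment. If instead its entropy production is positive, the acceptance test confines the chain to a short piece of one trajectory, for a time that grows at least as a power of $1/\varepsilon$. The power is found exactly for small nondegenerate perturbations of volume-preserving Anosov twist maps of the two-torus. For these, averages converge after $\varepsilon^{1-2/D+o(1)}$ steps and not before, where $D$ is the information dimension of the attractor of the unadjusted integrator. Trapping is also proved for the isokinetic splitting on a closed hyperbolic surface with a weak nonconstant potential, at all but a discrete set of step sizes.

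## I. Summary

Thermostats and other deterministic samplers depend on chaos to explore phase space. Discretizing them introduces a bias. Fang, Sanz-Serna, and Skeel [1] show how to remove it: any reversible integrator, whether or not it preserves volume, gives a Markov chain with the correct stationary distribution. Their method alternates an acceptance test with a refreshment of the momentum, which can be arbitrarily weak. They remark (Sec. II D of Ref. 1) that without refreshment the chain only walks along one discrete trajectory, and they expect this to be nonergodic or very slow.

The question considered here is the following. *If the dynamics is already chaotic, how much refreshment does the corrected sampler need?*

The answer depends on compressibility. The accumulated energy error, with the Jacobian included, acts as a potential for the walk along the trajectory. If the integrator has an invariant density that is bounded above and below, this potential is bounded. A compressible integrator may have no invariant density, and the error may then grow linearly, at a rate $\sigma>0$ known as the entropy production. By reversibility it grows in *both* directions of time. The chain therefore finds itself at the bottom of a well, wherever it starts.

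Noise can remove the well only after chaos has amplified it. Suppose the Lyapunov exponents are $\lambda$ and $-\Lambda$. A kick received $K$ steps up one side of the well has grown by $e^{(\lambda+\Lambda)K}$ when the chain is $K$ steps up the other side. Such excursions occur once in about $e^{\sigma K}$ steps. This suggests an escape time

$$
n\approx\varepsilon^{-\alpha},\qquad \alpha=\frac{\sigma}{\lambda+\Lambda}.
$$

The main contribution is a proof that this is the exact threshold for convergence for a class of weakly compressible Anosov maps of the two-torus (Results 3 and 4). That the chain is frozen for a power of $1/\varepsilon$ holds in any dimension (Result 1). The harder part is to exclude slower bottlenecks. Routes that follow only typical trajectories give an exponent almost twice too large. The sharp exponent is obtained from routes on which the noise first builds atypical, less dissipative pieces of trajectory.

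### A. Discussion

Volume preservation is not needed for stationarity, but the results show that it can matter for convergence. Two integrators can be arbitrarily close while one needs no refreshment and the other needs a run length that is a power of $1/\varepsilon$.

There are several restrictions. Phase space is compact, and the reversing map is an involution. The exact exponent is proved only on the two-torus and for weak compression. For stronger compression with $\sigma\le\lambda$, it is determined within a factor of 2. For the isokinetic integrator, only freezing is proved. Finally, $\alpha$ is small for an accurate integrator, so the effect concerns very weak refreshment.

### B. Outline of paper

Section II reviews the sampler and earlier work. Section III states the results, and Section IV gives two examples. The longer demonstrations are in the appendices.

## II. The Sampler

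### A. Compressible generalized HMC

Let phase space be a compact manifold, with target $\mu(dz)=\rho(z)\,dz$ for a smooth positive density $\rho$. The proposal $\Psi$ is a smooth diffeomorphism. The reversing map $R$ is a smooth involution that preserves $\mu$ and satisfies $R\circ\Psi\circ R=\Psi^{-1}$. Distances are measured in a continuous Riemannian metric for which $R$ is an isometry.

With $\mathcal J$ denoting the Jacobian, the accumulated energy error is

$$
U_k=-\log\frac{\rho\circ\Psi^k\cdot|\mathcal J\Psi^k|}{\rho},\qquad k\in\mathbb Z.
$$

It satisfies $U_{k+j}=U_k+U_j\circ\Psi^k$ and $U_k\circ R=U_{-k}$. One step $z^t\to z^{t+1}$ of the chain is as follows:

- (1) Draw $z'$ from a refreshment kernel $Q(z^t,\cdot)$.
- (2a) With probability $\theta(z')=\min\{1,e^{-U_1(z')}\}$, move to $\Psi(z')$.
- (2b) Otherwise, move to $R(z')$.

The transition operator is $P=QM$, where $M$ is the operator of substep (2). It is shown in Ref. 1 that $M$ preserves $\mu$. Two conditions on the refreshment are used:

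- **(R1)** From every point, the mean displacement in substep (1) is at most $C\varepsilon$.
- **(R2)** $Q$ is self-adjoint and positive semidefinite on $L^2(\mu)$.

Both hold if the momentum is a uniformly distributed angle and receives a Gaussian increment of standard deviation $\varepsilon$.

We say that *averages converge* for run lengths $n=n(\varepsilon)$ if, for $z^0\sim\mu$ and every bounded measurable $\varphi$,

$$
\frac1n\sum_{t<n}\varphi(z^t)\to\mu(\varphi)\quad\text{in mean square as }\varepsilon\to0.
$$

Partial refreshment goes back to Horowitz [2]. Compressible versions include a Nosé–Hoover scheme [3] and the Metropolis-adjusted microcanonical sampler [4]. The cost of momentum reversals is analyzed for Gaussian targets in Ref. 5 and observed at low friction in Ref. 6. Those two studies concern volume-preserving proposals.

### B. The walk along a trajectory

Omit substep (1) and start at $z$. Give the label $(k,+)$ to $\Psi^k(z)$ and $(k,-)$ to $R\circ\Psi^k(z)$, and write $U_k$ for $U_k(z)$. The chain moves from $(k,\pm)$ to $(k\pm1,\pm)$ with probability $\min\{1,e^{U_k-U_{k\pm1}}\}$, and otherwise to $(k,\mp)$.

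The weights $e^{-U_k}$ are invariant for this walk, and they dominate the initial point mass at $(0,+)$. Hence its position $k_t$ satisfies

$$
\Pr(k_t=k)\le2e^{-U_k}\quad\text{for all }t. \tag{1}
$$

Suppose $\sum_ke^{-U_k}<\infty$. Then reversals are possible arbitrarily far out on both sides, so the walk is irreducible and positive recurrent. Its empirical measure converges almost surely to the *atomic* measure

$$
m_z=\frac{\sum_ke^{-U_k}\big(\delta_{\Psi^k(z)}+\delta_{R\circ\Psi^k(z)}\big)}{2\sum_ke^{-U_k}}. \tag{2}
$$

These facts about the noiseless walk have close precedents. Neklyudov and Welling [7] obtain the same weights for another kernel on a single orbit. Kaloshin and Sinai [8] study random walks along Anosov orbits with prescribed jump probabilities. That an Anosov map without an invariant density is dissipative is due to Gurevich and Oseledets [9].

The effect of weak noise has been studied for maps that preserve the target. There, chaos gives mixing times that are logarithmic in the noise level or in the number of states [10, 11]. I know of no earlier determination of the time scale when the map is compressible and an acceptance test is applied.

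## III. General Theory

### A. Freezing

**Result 1.** *Assume (R1). Suppose there are constants $0<\sigma\le\min\{\chi_+,\chi_-\}$ such that, for $\mu$-almost every $z$,*

$$
\liminf_{k\to\infty}\frac{U_k(z)}k\ge\sigma,\qquad
\limsup_{k\to\infty}\frac1k\sum_{j<k}\log^+\big\|D\Psi(\Psi^jz)^{\pm1}\big\|\le\chi_\pm. \tag{3}
$$

*Put $\alpha=\sigma/(\chi_++\chi_-)$ and fix $0<\eta<\alpha$. For almost every starting point $z$, the chain can be coupled to the noiseless walk so that the following holds with probability tending to 1 as $\varepsilon\to0$. During the first $\varepsilon^{-\alpha+\eta}$ steps, the two make the same acceptance decisions and stay within distance $\varepsilon^{\eta/2}$.*

*Consequently, if $n\to\infty$ and $n\le\varepsilon^{-\alpha+\eta}$, the empirical measure of the first $n$ samples tends weakly, in probability, to $m_z$ rather than $\mu$.*

The demonstration is in Appendix A. By Eq. (1), with probability tending to 1, such a run never gets more than $(1+o(1))\sigma^{-1}\log n$ trajectory steps from its starting point.

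### B. Ergodic proposals

For comparison, call $\Psi$ *ergodic* if every $f\in L^2(\mu)$ with $f\circ\Psi=f$ is constant. It is not assumed that $\Psi$ preserves $\mu$.

**Result 2.** *If $\Psi$ is ergodic, then for each bounded measurable $\varphi$ and $z^0\sim\mu$, the mean square error of the average tends to 0 as $n\to\infty$. The convergence is uniform over all $Q$ satisfying (R2), including $Q=I$.*

The short demonstration is in Appendix B.

### C. The threshold on the torus

Let $z=(x,p)\in(\mathbb R/\mathbb Z)^2$, $\rho=\rho(x)$, and $R(x,p)=(x,-p)$. Substep (1) adds to $p$ a Gaussian of standard deviation $\varepsilon$. Assume that $\Psi$ is Anosov and has the *twist* property: writing $\Psi(x,p)=(x',p')$, the derivative $\partial x'/\partial p$ never vanishes.

We use the standard theory of Anosov maps [12, 13]. The map $R$ exchanges the unstable and stable bundles $E^u$ and $E^s$. Choose an adapted norm on $E^u$, carry it to $E^s$ by $R$, and declare the bundles orthogonal. Then

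$$
a=\log\|D\Psi|_{E^u}\|,\qquad b=-\log\|D\Psi|_{E^s}\|
$$

are positive Hölder functions with $b\circ\Psi^{-1}=a\circ R$. Also, $U_1$ is cohomologous to $b-a$.

For almost every $z$, the forward averages of $a$ and $b$ converge to their means $\lambda$ and $\Lambda$ under the Sinai–Ruelle–Bowen (SRB) measure, whose entropy is $\lambda$. The entropy production $\sigma=\Lambda-\lambda$ is nonnegative [14]. It vanishes exactly when $\Psi$ has a positive continuous invariant density. In that case $\Psi$ is ergodic and Result 2 applies.

The SRB measure has information dimension $D=1+\lambda/\Lambda$ [15]. Put

$$
\alpha=\frac{\sigma}{\lambda+\Lambda}=\frac2D-1. \tag{4}
$$

Let $\nu$ be an ergodic invariant measure of $\Psi$, with entropy $h'$ and means $\lambda'=\nu(a)$ and $\Lambda'=\nu(b)$. Call $\nu$ *admissible* if $\Lambda'\ge\lambda'$, and define

$$
\kappa(\nu)=\max\Big\{\frac{\Lambda'-h'}{\Lambda'},\ (\lambda'-h')\Big(\frac1{\lambda'}+\frac1{\Lambda'}\Big)\Big\}. \tag{5}
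$$

**Result 3.** *In this setting, suppose $0<\sigma\le\lambda$, and let $\eta>0$.*

*(i) If $n\to\infty$ and $n\le\varepsilon^{-\alpha+\eta}$, the empirical measure tends to $m_z$ as in Result 1.*

*(ii) If $\nu$ is admissible, $\beta=\max\{\alpha,\kappa(\nu)\}$, and $n\ge\varepsilon^{-\beta-\eta}$, then averages converge.*

Part (i) is Result 1 with $\chi_+=\lambda$ and $\chi_-=\Lambda$. Part (ii) is demonstrated in Appendix C.

Taking $\nu$ to be the SRB measure gives $\beta=\sigma/\Lambda<2\alpha$. For weak compression, a better choice closes the gap.

### D. Weakly compressible proposals

Let $\Psi_\delta$ be a smooth family of reversible maps of the torus. Suppose $\Psi_0$ is Anosov, has the twist property, and preserves a probability measure $\mu_0$ with smooth positive density. Let $\lambda_0$ be its positive Lyapunov exponent.

Write $g_\delta=\delta\dot g+O(\delta^2)$ for minus the logarithm of the Jacobian of $\Psi_\delta$ relative to $\mu_0$. Then $\mu_0(\dot g)=0$. The family is *nondegenerate* if the Green–Kubo sum

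$$
\Gamma=\sum_{k\in\mathbb Z}\mu_0\big(\dot g\cdot\dot g\circ\Psi_0^k\big) \tag{6}
$$

is positive, that is, if $\dot g$ is not a coboundary.

**Result 4.** *For a nondegenerate family and every sufficiently small $\delta\ne0$, Result 3 holds for $\Psi_\delta$ with $\beta=\alpha$. Thus the threshold for convergence is*

$$
n=\varepsilon^{\,1-2/D+o(1)}\quad\text{as }\varepsilon\to0 .
$$

*Moreover, $\alpha=(1+o(1))\,\Gamma\delta^2/(4\lambda_0)$ as $\delta\to0$.*

The exponent does not depend on the target $\rho$.

#### 1. Derivation of Result 4

The Anosov and twist properties persist for small $\delta$. Let $\Pi(t)$ be the topological pressure of $-a-tg_\delta$ under $\Psi_\delta$, and let $\nu_t$ be the equilibrium state. Since $g_\delta$ is cohomologous to $b-a$, and both $-a$ and $-b$ have pressure zero,

$$
\Pi(0)=\Pi(1)=0,\qquad \Pi'(0)=-\sigma.
$$

By structural stability, $\Psi_\delta$ is conjugate to $\Psi_0$. The conjugacies and the unstable bundles are uniformly Hölder and converge uniformly as $\delta\to0$. For this argument, measure $a$ in a fixed smooth metric, which changes it only by a coboundary. By interpolation, the pullbacks of $a$ and $g_\delta/\delta$ then converge, in some Hölder norm, to the function $a$ of $\Psi_0$ and to $\dot g$.

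Pressure is analytic on Hölder potentials, and its second derivative is the Green–Kubo sum for the equilibrium state [13]. Hence $\Pi''(t)=(\Gamma+o(1))\delta^2$ uniformly on $[0,1]$. It follows that

$$
\sigma=(\tfrac12\Gamma+o(1))\delta^2,\qquad
\Pi(t)=-\sigma t(1-t)+o(\sigma),\qquad
\Pi'(t)=-\sigma(1-2t)+o(\sigma).
$$

For $\nu=\nu_t$ we have $\Lambda'-\lambda'=-\Pi'(t)$ and $\Pi(t)=h'-\lambda'+t\Pi'(t)$. Therefore

$$
\lambda'-h'=\sigma t^2+o(\sigma),\qquad \Lambda'-h'=\sigma(1-t)^2+o(\sigma).
$$

Also, $\lambda,\Lambda,\lambda',\Lambda'$ all tend to $\lambda_0$. Take $t=2/5$. For small $\delta$, the measure $\nu_t$ is admissible, $0<\sigma\le\lambda$, and

$$
\kappa(\nu_{2/5})=\big(\tfrac9{25}+o(1)\big)\frac\sigma{\lambda_0}<\big(\tfrac12+o(1)\big)\frac\sigma{\lambda_0}=\alpha .
$$

## IV. Two Examples

### A. A compressible leapfrog map

On the torus, let $A(x,p)=(x+p,p)$ and $B(x,p)=(x,p+x)$. Let $C_\delta$ be the time-$\delta$ flow of $\dot x=0$, $\dot p=\cos(2\pi p)/(2\pi)$. The symmetric composition

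$$
\Psi_\delta=C_\delta\circ B\circ A\circ B\circ C_\delta
$$

is reversible, so it is a valid proposal for any smooth positive target $\rho(x)$.

The map $\Psi_0(x,p)=(2x+p,\,3x+2p)$ is an Anosov twist map with $\lambda_0=\log(2+\sqrt3)$. With $s=\sin2\pi p$, one finds $\dot g=s+s\circ\Psi_0$. The functions $s\circ\Psi_0^k$ are orthogonal and have mean square $1/2$, so $\Gamma=2$.

At $\delta=0$ no refreshment is needed. For small $\delta\ne0$ the threshold is $\varepsilon^{-\alpha+o(1)}$, with

$$
\alpha=(1+o(1))\frac{\delta^2}{2\log(2+\sqrt3)}\quad\text{as }\delta\to0 .
$$

### B. Isokinetic HMC

Take configuration space to be a closed surface of curvature $-1$, and let $V=\delta W$ with $W$ smooth and nonconstant. After a rescaling of time, the isokinetic dynamics of Sec. IV B of Ref. 1 moves $x$ with unit velocity $e$, and turns $e$ by the component of $-\nabla V$ normal to it. The flow preserves $\mu\propto e^{-V}\mu_0$, where $\mu_0$ is Liouville measure. The reversing map is $R(x,e)=(x,-e)$, and refreshment rotates $e$ through a Gaussian angle of standard deviation $\varepsilon$.

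The proposal is the splitting of Ref. 1,

$$
\Psi_\delta=\Phi^{\mathrm B}_{\Delta t/2}\circ\Phi^{\mathrm A}_{\Delta t}\circ\Phi^{\mathrm B}_{\Delta t/2},
$$

where $\Phi^{\mathrm A}$ is the geodesic flow and $\Phi^{\mathrm B}$ turns $e$ at fixed $x$. Define $g_\delta$ and $\Gamma$ as in Sec. III D.

**Result 5.** *For every $\Delta t$ outside a discrete subset of $(0,\infty)$, $\Gamma$ is positive. For such $\Delta t$ and every sufficiently small $\delta\ne0$, Result 1 applies, with*

$$
\alpha=(1+o(1))\frac{\Gamma\delta^2}{4\Delta t}\quad\text{as }\delta\to0 .
$$

The demonstration is in Appendix D.

For small $\delta$, the exact isokinetic flow is Anosov and preserves $\mu$. It is not a suspension, so it is mixing [16], and its time-$\Delta t$ map is ergodic. By Result 2, the exact dynamics needs no refreshment. The trapping is caused by discretizing it and then applying the acceptance test.

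## Appendix A: Demonstration of Freezing

Put

$$
L=\log(1/\varepsilon),\qquad K=\lfloor L/(\chi_++\chi_-)\rfloor,\qquad T=\lfloor\varepsilon^{-\alpha+\eta}\rfloor .
$$

Write $X\lesssim Y$ for $X\le\varepsilon^{-o(1)}Y$. Then $T\lesssim\varepsilon^\eta e^{\sigma K}$ and $\varepsilon\le e^{-(\chi_++\chi_-)K}$.

Fix $z$ such that Eq. (3) holds at both $z$ and $R(z)$. This is true for almost every $z$. The series in Eq. (2) converges, and $e^{-U_k}\lesssim e^{-\sigma|k|}$ uniformly for $|k|\le K$. Since $\chi_\pm\ge\sigma$, Eq. (1) gives

$$
\Pr\Big(\max_{t\le T}|k_t|\ge K\Big)\lesssim\varepsilon^\eta,\qquad
\mathbb E\sum_{t<T}e^{\chi_\pm|k_t|}\mathbf 1_{|k_t|\le K}\lesssim\varepsilon^\eta e^{\chi_\pm K}. \tag{A1}
$$

Run the chain and the noiseless walk with the same uniform random numbers in the acceptance test. Let $d_t$ be the displacement in the $t$th refreshment, and put

$$
Y_t=\sum_{s\le t}d_s\,e^{\chi_-|k_s|}\mathbf 1_{|k_s|\le K},\qquad Y_*=\varepsilon^{3\eta/4}e^{-\chi_+K}.
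$$

By (R1) and Eq. (A1), $\mathbb E\,Y_{T-1}\lesssim\varepsilon^\eta e^{-\chi_+K}$. Hence $\Pr(Y_{T-1}>Y_*)\to0$.

As long as the decisions agree, the refreshed state at step $t$ is $\Psi^{k_t}(w^t)$ or $R\circ\Psi^{k_t}(w^t)$, according to the label of the walk. This defines a point $w^t$, which changes only through refreshment. We track the distance between the trajectories of $w^t$ and $z$.

Within distance $\varepsilon^{\eta/2}$ of any point, the Lipschitz constants of $\Psi^{\pm1}$ exceed the norms of the derivatives at that point by a factor at most $1+o(1)$. By Eq. (3) and reversibility, there is thus a factor $S=\varepsilon^{-o(1)}$ with the following property. For points that remain this close to the trajectory of $z$, and for $|k|,|j|\le K$:

- moving from position $k$ toward position 0 multiplies distances by at most $Se^{\chi_-|k|}$;
- moving from position 0 to position $j$ multiplies distances by at most $Se^{\chi_+|j|}$.

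Let $\mathcal A_t$ be the event that all decisions before step $t$ agree, that $|k_s|\le K$ for $s\le t$, and that $Y_t\le Y_*$. On $\mathcal A_t$,

$$
\operatorname{dist}(\Psi^jw^t,\Psi^jz)\le S^2e^{\chi_+|j|}Y_t,\qquad |j|\le K. \tag{A2}
$$

This follows by induction on $t$. Propagate the new displacement from $k_t$ to 0, and then from 0 to $j$. At each stage, the old deviation and the propagated displacement are each at most $S^2e^{\chi_+K}Y_*\le\frac12\varepsilon^{\eta/2}$. Hence the local Lipschitz bounds apply throughout.

The event $\mathcal A_t$ is determined before the $t$th uniform number is drawn, and $\theta$ is Lipschitz. By Eqs. (A1) and (A2),

$$
\sum_{t<T}\Pr(\mathcal A_t\text{ holds and the decisions differ at step }t)
\lesssim Y_*\,\varepsilon^\eta e^{\chi_+K}\to0 .
$$

This establishes the coupling. The statement about empirical measures follows from the convergence of the noiseless walk to $m_z$.

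## Appendix B: Derivation of Estimates for the Dirichlet Form

Assume (R2). Norms and inner products are those of $L^2(\mu)$ unless marked otherwise. Put $\mathcal E(f)=(f,f-Pf)$.

### 1. Separation of the two substeps

Since $Q$ is self-adjoint,

$$
2\mathcal E(f)=\big(\|f\|^2-\|Qf\|^2\big)+\big(\|f\|^2-\|Mf\|^2\big)+\|Qf-Mf\|^2,
$$

and all three terms are nonnegative. Since $0\le Q\le I$,

$$
\|f-Qf\|^2\le(f,f-Qf)\le\|f\|^2-\|Qf\|^2\le2\mathcal E(f). \tag{B1}
$$

Hence $\|f-Mf\|^2\le8\mathcal E(f)$. Because $M$ preserves $\mu$,

$$
\begin{aligned}
(\min\theta)\,\|f\circ\Psi-f\|^2&\le2(f,f-Mf)\\
&=\|f\|^2-\|Mf\|^2+\|f-Mf\|^2\le10\,\mathcal E(f).
\end{aligned} \tag{B2}
$$

### 2. A criterion for convergence

This is the resolvent method of Kipnis and Varadhan [17]. Let $\varphi$ be bounded with $\mu(\varphi)=0$. Let $f$ solve $f+n(f-Pf)=\varphi$. It is a convex combination of the functions $P^k\varphi$, so

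$$
\|f\|_\infty\le\|\varphi\|_\infty,\qquad \mu(f)=0,\qquad
\|f\|^2+n\,\mathcal E(f)=(\varphi,f)\le\|\varphi\|^2. \tag{B3}
$$

We have

$$
\frac1n\sum_{t<n}\varphi(z^t)=\frac1n\sum_{t<n}f(z^t)+f(z^0)-f(z^n)+\sum_{t<n}\big(f(z^{t+1})-Pf(z^t)\big).
$$

The last sum is a martingale with variance $n(\|f\|^2-\|Pf\|^2)\le2n\,\mathcal E(f)$. Therefore

$$
\text{root mean square error}\le3\|f\|+\sqrt{2n\,\mathcal E(f)}\le5\,(\varphi,f)^{1/2}. \tag{B4}
$$

For Result 2, let $n\to\infty$ with $Q$ varying arbitrarily. By Eqs. (B2) and (B3), $\|f\circ\Psi-f\|\to0$. Composition with $\Psi$ is bounded on $L^2(\mu)$, so every weak limit point of $f$ is invariant. It has mean zero, so it vanishes. Hence $(\varphi,f)\to0$.

### 3. Smoothing on the torus

Now assume the setting of Sec. III C, with Euclidean distances. Let $T_s(x,p)=(x,p+s)$. For any fixed $c$, Eq. (B1) and the positivity of the Gaussian density give

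$$
\varepsilon^{-1}\int_{|s|\le c\varepsilon}\|f\circ T_s-f\|^2\,ds\le C\mathcal E(f). \tag{B5}
$$

By the twist property, the map $(s,t)\mapsto w=\Psi^{-1}\circ T_t\circ\Psi\circ T_s(z)$ has nonsingular derivative at $(0,0)$, uniformly in $z$. For $c$ large and $\varepsilon$ small, it maps $[-c\varepsilon,c\varepsilon]^2$ diffeomorphically, with Jacobian bounded above and below, onto a set containing the ball of radius $2\varepsilon$ about $z$.

Write $f(w)-f(z)$ as a sum of four differences, one for each factor of this map. Apply Eq. (B2) or (B5) to each, changing variables with bounded Jacobians. This gives

$$
\varepsilon^{-2}\iint_{|w-z|\le2\varepsilon}(f(w)-f(z))^2\,dw\,dz\le C\mathcal E(f).
$$

Let $\bar f(z)$ be the Lebesgue mean of $f$ over the ball of radius $\varepsilon$ about $z$. Put

$$
H(z)=\varepsilon^{-2}\int_{|w-z|\le2\varepsilon}|f(w)-f(z)|\,dw,\qquad
G=2H+H\circ\Psi+|f\circ\Psi-f|.
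$$

Then $|\bar f(z')-f(z)|\le H(z)$ whenever $|z'-z|\le\varepsilon$. Consequently,

$$
\|f-\bar f\|^2+\|G\|^2\le C\mathcal E(f), \tag{B6}
$$

$$
|\bar f(z')-\bar f(z)|\le G(z)\quad\text{if }|z'-z|\le\varepsilon\text{ or }z'=\Psi(z). \tag{B7}
$$

## Appendix C: Demonstration of Convergence above the Threshold

We show that, for each $\eta>0$ and all bounded $f$ with $\mu(f)=0$,

$$
\|f\|_1\le\varepsilon^{-(1+\eta)\beta/2-o(1)}\,\mathcal E(f)^{1/2}+o(1)\|f\|_\infty, \tag{C1}
$$

where the $o(1)$ terms do not depend on $f$. This is a weak Poincaré inequality [18]. Since $\eta$ is arbitrary, Eqs. (C1) and (B3) give $(\varphi,f)\to0$ for the run lengths in Result 3(ii). Equation (B4) then completes the demonstration.

The method is that of canonical paths [19]. We construct a short random path from a $\mu$-distributed point to an independent point. Each move is an application of $\Psi^{\pm1}$ or a jump of length at most $\varepsilon$, and the law of each point on the path has a controlled density.

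### 1. Symbolic coordinates

A Markov partition codes $\Psi$, finite-to-one, by a mixing subshift of finite type [12]. A point is represented by a two-sided sequence with a *marker* between past and future. The map $\Psi$ moves the marker one place to the right.

For a word $w$, let $a(w)$ and $b(w)$ be the sums of $a$ and $b$ along it. They are defined up to $O(1)$. The following facts are standard consequences of mixing and bounded distortion.

1. Any two words can be joined by a connecting word of a fixed length.
2. Let $w$ be a word immediately to the left of the marker. Changing the sequence only to the left of $w$ moves the point by at most $Ce^{-b(w)}$. The same holds on the right, with $a$ in place of $b$.
3. The measure $\mu$ lifts to a measure $\hat\mu$ on sequences. The cylinder with past word $w^-$ and future word $w^+$ has measure $e^{-b(w^-)-a(w^+)+O(1)}$.

Take five independent random sequences:

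- $\omega$ is two-sided, with law $\hat\mu$;
- $\xi^+$ is the future half of a sequence drawn from an ergodic lift of $\nu$;
- $\xi^-$ is the past half of a sequence drawn from an ergodic lift of $R_*\nu$;
- $\zeta^+$ and $\zeta^-$ are the future half and the past half of two further sequences with law $\hat\mu$.

Both lifts have entropy $h'$. By reversibility, the limiting averages of $(a,b)$ are as follows:

| past of $\omega$ | future of $\omega$ | $\xi^-$ | $\xi^+$ |
|---|---|---|---|
| $(\Lambda,\lambda)$ | $(\lambda,\Lambda)$ | $(\Lambda',\lambda')$ | $(\lambda',\Lambda')$ |

Let $L=\log(1/\varepsilon)$, and let $C$ be a large constant. By almost sure convergence of these averages and the Shannon–McMillan–Breiman theorem, there is an event $\mathcal G$, of probability tending to 1, on which the following hold for all $m\le CL$, with a deterministic error $o(L)$:

- in each of these four half-sequences, the sums of $a$ and $b$ over the $m$ symbols nearest the origin equal $m$ times the averages, up to $o(L)$;
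- the word formed by the $m$ symbols of $\xi^\pm$ nearest the origin has probability at most $e^{-h'm+o(L)}$.

The path uses sequences of the form

$$
\zeta^-\ \Big|\ \xi^-_{-i}\cdots\xi^-_{-1}\ \Big|\ \omega_{-u}\cdots\omega_{v-1}\ \Big|\ \xi^+_0\cdots\xi^+_{j-1}\ \Big|\ \zeta^+ . \tag{C2}
$$

We call the middle piece the *core*, its two neighbors the *padding*, and the outer pieces the *tails*. The marker position $k$ is counted from the origin of $\omega$.

Consecutive nonempty pieces are joined by a connecting word that depends only on the two adjacent symbols. Connecting words are ignored in counting positions. They add $O(1)$ moves to each passage and $O(1)$ to each sum.

### 2. The path

The plan is to sweep the marker back and forth, deleting one symbol from the far end of the core after each sweep. The padding lets the marker get far enough away for the deletion to be a small jump.

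Put $L'=(1+\eta)L$, $\ell=\lambda+\Lambda$, $q=\Lambda'/\lambda'\ge1$, and $v_0=\lceil L'/\ell\rceil$. For $0\le v\le v_0$, put

$$
r_v=\lceil(L'-\ell v)_+/\Lambda'\rceil .
$$

Then $r_{v_0}=0$, $r_v-r_{v+1}=O(1)$, and

$$
\ell v+\Lambda'r_v=L'+O(1). \tag{C3}
$$

For $0\le u,v\le v_0$ with $|u-v|\le1$, the *track* $(u,v)$ consists of the states (C2) with $-(u+r_u)\le k\le v+r_v$ and

$$
i=\min\{r_u,\lfloor q(v+r_v-k)\rfloor\},\qquad
j=\min\{r_v,\lfloor q(u+r_u+k)\rfloor\}. \tag{C4}
$$

Thus the padding on one side is withdrawn gradually as the marker moves out on the other side. The marker never enters a tail, because $j\ge k-v$ and $i\ge-k-u$.

To pass from one state of a track to the next, move the marker and then adjust $i$ and $j$. We check that on $\mathcal G$ each adjustment is a jump of length at most $\varepsilon$.

Suppose $i$ changes. By Eq. (C4), $k\ge v-O(1)$ and $i=q(v+r_v-k)+O(1)$. The sum of $b$ from the site of the change to the marker is therefore

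$$
\lambda'i+\lambda u+\Lambda v+\Lambda'(k-v)+o(L)=\ell v+\Lambda'r_v+o(L)=L'+o(L). \tag{C5}
$$

By fact 2, the jump is at most $\varepsilon$ when $\varepsilon$ is small. Changes of $j$ are symmetric.

At the right end of a track, $i=0$ and $j=r_v$. Equation (C5) then shows that the right ends of the tracks $(v,v)$ and $(v-1,v)$ are within $\varepsilon$ of each other. Symmetrically, so are the left ends of the tracks $(v-1,v)$ and $(v-1,v-1)$.

The complete path is as follows:

1. Start at $\omega$ with $k=0$. Move the marker to $v_0$, and replace everything to the left of position $-v_0$ by $\zeta^-$.
2. Move the marker to $-v_0$, and replace everything to the right of position $v_0$ by $\zeta^+$. This is the left end of track $(v_0,v_0)$.
3. For $v=v_0,\dots,1$: traverse track $(v,v)$ to the right, jump to track $(v-1,v)$, traverse it to the left, and jump to track $(v-1,v-1)$.

The replacements in steps 1 and 2 are also jumps of length at most $\varepsilon$, because $\ell v_0\ge L'$. The number of moves is deterministic and is $O(L^2)$. The final state has an empty core, so it is independent of $\omega$.

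### 3. Densities along the path

Fix a stage of the path and a long cylinder. The probability that $\mathcal G$ occurs and the state lies in the cylinder is at most the product of the probabilities of its independent pieces. We compare this product with the $\hat\mu$-measure of the cylinder, given by fact 3.

Fact 3 also gives the probabilities of the core and the tails. Each tail stays on its own side of the marker, so it contributes a bounded factor to the ratio. Put

$$
c_0=\lambda'-h',\qquad c_1=\Lambda'-h'.
$$

Both are nonnegative by Ruelle's inequality. Up to $o(L)$, the logarithm of the ratio is at most the sum of the following contributions per symbol:

| | between origin and marker | elsewhere |
|---|---|---|
| core | $\sigma$ | $0$ |
| padding | $c_1$ | $c_0$ |

For example, a symbol of $\xi^+$ contributes $-h'$ to the logarithm of the probability. It contributes $-\lambda'$ to the logarithm of the measure while it is to the right of the marker, and $-\Lambda'$ once the marker has passed it.

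By symmetry, take $k\ge0$. If $k\le v$, the sum is at most $\sigma v+2c_0r_v+O(1)$. If $k=v+m$ with $0\le m\le r_v$, Eq. (C4) bounds it by

$$
\sigma v+c_1m+(1+q)c_0(r_v-m).
$$

Equation (5) says that $\kappa\Lambda'=\max\{c_1,(1+q)c_0\}$. Also, $2\le1+q$ and $\sigma=\alpha\ell$. By Eq. (C3), both bounds are at most

$$
\alpha\,\ell v+\kappa\,\Lambda'r_v+O(1)\le\beta L'+O(1).
$$

The states between a marker move and an adjustment differ only by $O(1)$ in $i$ and $j$, so they satisfy the same bound. In steps 1 and 2 there is no padding, and the same calculation gives $\sigma v_0=\alpha L'+O(1)$.

These estimates hold for all sufficiently long cylinders, and hence for all Borel sets. Thus the law of every point on the path, restricted to $\mathcal G$, has density at most $e^{\beta L'+o(L)}$ with respect to $\mu$.

### 4. Conclusion

Let $Z_0,\dots,Z_N$ be the points of the path. On $\mathcal G$, Eq. (B7) gives

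$$
|\bar f(Z_0)-\bar f(Z_N)|\le2\sum_{m=0}^NG(Z_m).
$$

By the density bound and the Cauchy–Schwarz inequality,

$$
\mathbb E\,|\bar f(Z_0)-\bar f(Z_N)|\le CL^2e^{\beta L'/2+o(L)}\|G\|+2\|f\|_\infty\Pr(\mathcal G^c).
$$

The point $Z_0$ has law $\mu$ and is independent of $Z_N$. The left-hand side is therefore at least $\|\bar f-c\|_1$, where $c=\mathbb E\bar f(Z_N)$. Finally, $\mu(f)=0$ implies $\|f\|_1\le2\|f-c\|_1$. Equation (C1) follows from Eq. (B6).

## Appendix D: Demonstration of Trapping for the Isokinetic Integrator

Let $X$ be the geodesic vector field. The field that generates $\Phi^{\mathrm B}$ has divergence $\delta\,XW$. Hence

$$
\dot g=-\tfrac12\Delta t\,\big(XW+XW\circ\Phi^{\mathrm A}_{\Delta t}\big),\qquad
\Gamma=\Delta t^2\sum_{k\in\mathbb Z}c(k\Delta t),
$$

where $c(t)=\mu_0(XW\cdot XW\circ\Phi^{\mathrm A}_t)$.

Correlations of smooth functions decay exponentially under the geodesic flow [20]. This applies to $c$ and all its derivatives. The Fourier transform $\hat c$ is therefore real analytic. It is nonnegative because $c$ is an autocorrelation, and it is not identically zero because $W$ is nonconstant. Poisson summation gives

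$$
\Gamma=\Delta t\sum_{m\in\mathbb Z}\hat c(2\pi m/\Delta t)\ge\Delta t\,\hat c(2\pi/\Delta t).
$$

This is positive outside a discrete set of step sizes.

For small $\delta$, the map $\Psi_\delta$ is partially hyperbolic. A *u-Gibbs state* is an invariant probability measure whose conditional measures on strong unstable leaves are absolutely continuous. We use two published results.

**(a)** For Lebesgue-almost every point, every limit point of the empirical measures of its forward orbit is a u-Gibbs state [21, Sec. 11.2].

**(b)** Dolgopyat [22] proves linear response for smooth families through a time-$\Delta t$ map of this geodesic flow. For any choice of u-Gibbs states $\nu_\delta$ of $\Psi_\delta$ and any smooth $\varphi$,

$$
\nu_\delta(\varphi)=\mu_0(\varphi)-\delta\sum_{k\ge0}\mu_0\big(\operatorname{div}Y\cdot\varphi\circ\Psi_0^k\big)+o(\delta),
\qquad Y=\partial_\delta\Psi_\delta|_{\delta=0}\circ\Psi_0^{-1}.
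$$

Here $\operatorname{div}Y=-\dot g\circ\Psi_0^{-1}$. Write $g_\delta=\delta\dot g+\delta^2g_2+O(\delta^3)$. Expanding the identity $\mu_0(e^{-g_\delta})=1$ gives $\mu_0(\dot g)=0$ and $\mu_0(g_2)=\frac12\mu_0(\dot g^2)$. Applying (b) to $\dot g$ and $g_2$, we obtain

$$
\nu_\delta(g_\delta)=\delta^2\Big(\tfrac12\mu_0(\dot g^2)+\sum_{k\ge1}\mu_0(\dot g\cdot\dot g\circ\Psi_0^k)\Big)+o(\delta^2)=\big(\tfrac12\Gamma+o(1)\big)\delta^2 .
$$

Because the choice of $\nu_\delta$ is arbitrary, this holds uniformly over u-Gibbs states.

The error $U_k$ differs from $\sum_{j<k}g_\delta\circ\Psi_\delta^j$ by the bounded quantity $V\circ\Psi_\delta^k-V$. By (a), the first condition of Eq. (3) holds with $\sigma=(\frac12\Gamma+o(1))\delta^2$.

In the Sasaki metric, $R$ is an isometry and $\|(D\Psi_0)^{\pm1}\|=e^{\Delta t}$ everywhere. The second condition of Eq. (3) therefore holds with $\chi_\pm=\Delta t+O(\delta)$, which exceeds $\sigma$ for small $\delta$. Result 5 follows.

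## References

1. Y. Fang, J. M. Sanz-Serna, and R. D. Skeel, "Compressible generalized hybrid Monte Carlo," arXiv:1402.7107 (2014).
2. A. M. Horowitz, Phys. Lett. B **268**, 247 (1991).
3. B. Leimkuhler and S. Reich, ESAIM: M2AN **43**, 743 (2009).
4. J. Robnik, R. Cohn-Gordon, and U. Seljak, "Metropolis adjusted microcanonical Hamiltonian Monte Carlo," arXiv:2503.01707 (2025).
5. A. D. Kennedy and B. Pendleton, "Cost of the generalised hybrid Monte Carlo algorithm for free field theory," arXiv:hep-lat/0008020 (2000).
6. J. A. Wagoner and V. S. Pande, "Reducing the effect of Metropolization on mixing times in molecular dynamics simulations," arXiv:1209.5944 (2012).
7. K. Neklyudov and M. Welling, "Orbital MCMC," arXiv:2010.08047 (2020).
8. V. Y. Kaloshin and Ya. G. Sinai, "Simple random walks along orbits of Anosov diffeomorphisms," Trudy Mat. Inst. Steklova **228**, 236 (2000).
9. B. M. Gurevich and V. I. Oseledets, Soviet Math. Dokl. **14**, 570 (1973).
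10. A. Fannjiang, S. Nonnenmacher, and L. Wołowski, Nonlinearity **17**, 1481 (2004).
11. S. Chatterjee and P. Diaconis, Probab. Theory Relat. Fields **178**, 1193 (2020).
12. R. Bowen, *Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms* (Springer, 1975).
13. D. Ruelle, *Thermodynamic Formalism* (Addison-Wesley, 1978).
14. D. Ruelle, J. Stat. Phys. **85**, 1 (1996).
15. L.-S. Young, Ergodic Theory Dynam. Systems **2**, 109 (1982).
16. J. F. Plante, Amer. J. Math. **94**, 729 (1972).
17. C. Kipnis and S. R. S. Varadhan, Commun. Math. Phys. **104**, 1 (1986).
18. M. Röckner and F.-Y. Wang, J. Funct. Anal. **185**, 564 (2001).
19. P. Diaconis and D. Stroock, Ann. Appl. Probab. **1**, 36 (1991).
20. M. Ratner, Ergodic Theory Dynam. Systems **7**, 267 (1987).
21. C. Bonatti, L. J. Díaz, and M. Viana, *Dynamics Beyond Uniform Hyperbolicity* (Springer, 2005).
22. D. Dolgopyat, "On differentiability of SRB states for partially hyperbolic systems," Invent. Math. **155**, 389 (2004).
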